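# Approximate Solution Sets of Semistrictly Level Convex Set Optimization Problems in $\mathbb R^d$ Are Balls of Polynomial Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of the weak minimal approximate solution sets of a set optimization problem under an additive ordering set with solid recession cone. The objective is assumed to be compact-valued, Hausdorff cone continuous and semistrictly level convex. For ordering cones, this class contains the convex and the strictly natural quasi convex objectives. If the feasible set is a convex body in $\mathbb R^d$, then for every $\varepsilon>0$ a bi-Lipschitz homeomorphism of $\mathbb R^d$ carries it onto the $\varepsilon$-solution set. For Lipschitz objectives the distortion is polynomial in $1/\varepsilon$, with an exponent depending only on $d$. Within this class of problems, Painlevé–Kuratowski convergence of approximate solution sets improves to convergence by ambient homeomorphisms, at the rate of the Hausdorff distance. The main tool is a flow that moves each point towards the centroid of its level set.

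*2020 Mathematics Subject Classification.* 49J53, 90C29, 90C31, 52A20.

*Key words and phrases.* set optimization, approximate solution sets, general ordering sets, centroid flow, bi-Lipschitz homeomorphism, stability.

## 1. Introduction

In the set approach of Kuroiwa [18], two decisions are compared through their whole outcome sets. The comparison is usually induced by a convex cone. Khushboo and Lalitha [17] replaced the cone by a general ordering set $S$, which also accommodates improvement sets. Since neither the data nor the computations are exact, one wants to know what the set of $\varepsilon$-solutions looks like and how much of it survives a perturbation.

The second question has been studied through set convergence. Han, Zhang and Huang [12] obtained Painlevé–Kuratowski convergence for cones, and improvement sets are treated in [23, 25]. Han [11] studied the dependence on the tolerance by a gap function. Peng, Shao, Zeng and Xiao [24] considered ordering sets with $S+S\subseteq S$ whose recession cone has interior points. They proved upper convergence of the weak approximate solution sets and, for cones and strictly natural quasi convex objectives, lower convergence. They proposed connectedness and Hausdorff continuity for further study. Set convergence alone does not control shape, because a finite set can be arbitrarily close to a ball.

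On the first question, efficient sets are known to be contractible under various convexity assumptions [2, 20, 22]. For set optimization, contractibility is studied in [5] and connectedness of approximate solution sets in [10]. The homeomorphism type of the exact Pareto set is known for smooth, strongly convex, unconstrained multiobjective problems satisfying a rank condition, where it is a simplex [9]. We know of no earlier determination of the homeomorphism type of approximate solution sets, even for convex multiobjective programs.

We answer both questions for the ordering sets of [24] and for semistrictly level convex objectives (Definition 2.4) that are compact-valued and Hausdorff cone continuous. Let $K\subseteq\mathbb R^d$ be a convex body, let $\varepsilon>0$, and let $W(\varepsilon,K)$ be the weak minimal approximate solution set.

1. There is a bi-Lipschitz homeomorphism $H$ of $\mathbb R^d$ with $H(K)=W(\varepsilon,K)$. If the objective is $\ell$-Lipschitz and $\varepsilon\le2\ell$, then $H$ and $H^{-1}$ are $(4\ell/\varepsilon)^{Cd^2}$-Lipschitz in the norm with unit ball $K-K$. The constant $C$ is absolute. In particular, it does not depend on the ordering set or on the number of criteria (Theorem 4.1 and Corollary 4.2).
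2. Within this class, $H$ depends continuously on the objective, the feasible set and the tolerance. Along a convergent sequence of problems, the approximate solution sets differ from their limit by ambient homeomorphisms whose displacement has the order of the Hausdorff distance (Theorems 4.4 and 4.6).
3. For a compact convex $K$ in any normed space, $W(\varepsilon,K)$ is still homeomorphic to $K$ (Theorem 4.9).

The polynomial bound is the main difficulty. Deforming $K$ along a descent field and applying Gronwall's inequality gives a bound that is exponential in the Lipschitz constant of the field. We use the field that points from $x$ to the centroid of the set of decisions at least as good as $x$. It need not be Lipschitz. However, the transitivity supplied by $S+S\subseteq S$ forces the level sets along two nearby orbits to interlace. As a result, the distortion of the flow is bounded by a power of the factor by which the level sets lose volume.

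Moving to a centre of the improving set goes back to Huard [16]. Centroids were used in scalar minimization by Levin [19] and Newman [21], and like that method ours rests on Grünbaum's inequality [8]. Replacing Lipschitz continuity of a field by bounded variation along a cone is an idea of Bressan [4]. Reversible descent flows for regularized scalar quasiconvex functions appear in [6].

Section 2 fixes the setting and the convexity assumption. Section 3 studies the level sets and the centroid flow. Section 4 contains the main theorems and some examples.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces. Let $S\subseteq Y$ be a nonempty closed set with
$$S+S\subseteq S,\qquad 0\notin\operatorname{int}S,\qquad \operatorname{int}S^\infty\neq\emptyset, \tag{2.1}$$
where $S^\infty=\{y:S+ty\subseteq S\text{ for all }t\ge0\}$ is its recession cone, a closed convex cone. Fix $u\in\operatorname{int}S^\infty$. For $\varepsilon\ge0$ write
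$$A\le_S^\varepsilon B\iff B\subseteq A+S+\varepsilon u,\qquad A<_S^\varepsilon B\iff B\subseteq A+\operatorname{int}S+\varepsilon u .$$

Throughout, $K\subseteq X$ is nonempty, compact and convex. The mapping $F\colon K\rightrightarrows Y$ has nonempty compact values and is H-$S^\infty$-continuous. This means that for each $x\in K$ and each neighbourhood $U$ of $0$, all $x'\in K$ near $x$ satisfy $F(x')\subseteq F(x)+U+S^\infty$ and $F(x)\subseteq F(x')+U+S^\infty$. We consider
$$\text{(SOP)}\qquad \min\nolimits_S F(x)\quad\text{s.t.}\quad x\in K .$$

**Definition 2.1.** [24] A point $x\in K$ belongs to $W(\varepsilon,K)$ if, for all $y\in K$, the relation $F(y)<_S^\varepsilon F(x)$ implies $F(x)<_S^\varepsilon F(y)$. The set $E(\varepsilon,K)$ is defined in the same way with $\le_S^\varepsilon$.

Since $S$ need not contain $0$, we also use
$$T=S\cup S^\infty .$$
Thus $T=S$ if $0\in S$. For $R\in\{S,T\}$ we have $R+T\subseteq R$ and $R+\operatorname{int}S^\infty\subseteq\operatorname{int}R$. Moreover $0\notin\operatorname{int}T$. Indeed, for $t>0$, $-tu\in S$ would give $0\in\operatorname{int}S$, and $-tu\in S^\infty$ would give $S=Y$.

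For nonempty compact $A,B\subseteq Y$ put
$$D_R(A,B)=\sup\{t\in\mathbb R:B\subseteq A+R+tu\},\qquad \varrho(A,B)=\max\{-D_T(A,B),-D_T(B,A)\}.$$
For cones, this scalarization and the gap function below are standard up to sign [11, 15].

**Lemma 2.2.** *Let $R\in\{S,T\}$ and let $A,B,B'$ be nonempty compact sets.*

(i) *$D_R(A,B)$ is finite. One has $B\subseteq A+R+tu$ if and only if $t\le D_R(A,B)$, and $B\subseteq A+\operatorname{int}R+tu$ if and only if $t<D_R(A,B)$.*

(ii) *$D_R(A,B')\ge D_R(A,B)+D_T(B,B')$ and $D_R(A,B')\ge D_T(A,B)+D_R(B,B')$.*

(iii) *$D_S\le D_T$ and $D_T(A,A)=0$. The function $\varrho$ is a pseudometric, and $D_R$ is $1$-Lipschitz for $\varrho$ in each argument.*

*Proof.* (i) Since $A-B$ is bounded and $u\in\operatorname{int}S^\infty$, the inclusion $B\subseteq A+R+tu$ holds for very negative $t$. For the same reason $A-B+t_0u\subseteq S^\infty$ for some $t_0$. The inclusion then implies $(t_0-t)u\in R$, and hence $t\le t_0$. As $A+R$ is closed, the admissible $t$ form a closed half-line. The last assertion follows from the compactness of $B$, because $R+su\subseteq\operatorname{int}R$ for $s>0$ and the open sets $\operatorname{int}R+su$ increase to $\operatorname{int}R$ as $s\downarrow0$.

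Part (ii) follows from $R+T\subseteq R$. It gives $D_T(A,A)\le0$, while $0\in T$ gives the reverse inequality. The rest of (iii) follows from (ii) and $S\subseteq T$. □

Since $S^\infty-tu$ is a neighbourhood of $0$ for $t>0$, the mapping $F$ is $\varrho$-continuous, and $\varrho$ is at most a constant multiple of the Hausdorff distance. For $x,y\in K$ define
$$y\preceq x\iff D_T(F(y),F(x))\ge0,\qquad y\prec x\iff D_T(F(y),F(x))>0,$$
$$g(x)=\max_{y\in K}D_S(F(y),F(x)).$$
The relation $\preceq$ is a closed preorder, and $\prec$ is open and irreflexive. A chain of these relations with at least one strict step is strict.

**Lemma 2.3.** *One has $|g(x)-g(x')|\le\varrho(F(x),F(x'))$. If $y\preceq x$ then $g(y)\le g(x)$, and if $y\prec x$ then $g(y)<g(x)$. For $\varepsilon>0$,*
$$W(\varepsilon,K)=\{x\in K:g(x)\le\varepsilon\},\qquad E(\varepsilon,K)=\{x\in K:g(x)<\varepsilon\}.$$

*Proof.* Lemma 2.2(ii) gives $g(x)\ge g(y)+D_T(F(y),F(x))$, which proves the first two assertions. Since $D_S(A,B)+D_S(B,A)\le0$, the premise and the conclusion in Definition 2.1 cannot both hold. So $x$ is a solution exactly when the premise fails for all $y$, as in [24, Lemma 3.2]. Now apply Lemma 2.2(i). □

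Our convexity assumption adapts Debreu's convexity of preferences [7] to an incomplete preorder.

**Definition 2.4.** $F$ is *semistrictly level convex* on $K$ if, for all $x,y,y'\in K$,
$$y\prec x,\quad y'\preceq x,\quad 0<t\le1\quad\Longrightarrow\quad ty+(1-t)y'\prec x .$$

Recall that $F$ is *$S^\infty$-convex* if $tF(y)+(1-t)F(y')\subseteq F(ty+(1-t)y')+S^\infty$ for $t\in[0,1]$. It is *strictly natural quasi $S^\infty$-convex* if, for $y\neq y'$ and $t\in(0,1)$, there is $\lambda\in[0,1]$ with $\lambda F(y)+(1-\lambda)F(y')\subseteq F(ty+(1-t)y')+\operatorname{int}S^\infty$.

**Proposition 2.5.** *Let $F$ be $S^\infty$-convex or strictly natural quasi $S^\infty$-convex. Then $F$ is semistrictly level convex in each of the following cases:*

(i) *$S\subseteq S^\infty$;*

(ii) *$0\in S$, and $F(x)+S$ is convex for every $x\in K$.*

*Proof.* In both cases $F(z)+T+\lambda T\subseteq F(z)+T$ for all $z\in K$ and $\lambda\ge0$. In (i) this holds because $T=S^\infty$. In (ii) it holds because a convex set invariant under adding $s$ is invariant under adding $\lambda s$.

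Let $y\prec x$, $y'\preceq x$ and $z=ty+(1-t)y'$. We may assume $y\ne y'$ and $t<1$. Each $a\in F(x)$ can be written as $a=b+s+\delta u=b'+s'$, with $b\in F(y)$, $b'\in F(y')$, $s,s'\in T$ and $\delta>0$. Either convexity assumption gives $\lambda\in[0,1]$ with
$$\lambda b+(1-\lambda)b'+\lambda\delta u\in F(z)+\operatorname{int}S^\infty .$$
Adding $\lambda s+(1-\lambda)s'$, we obtain $a\in F(z)+T+\operatorname{int}S^\infty\subseteq F(z)+\operatorname{int}T$. Hence $z\prec x$. □

Case (i) covers every convex $S$ satisfying (2.1), and many nonconvex improvement sets.

**Example 2.6.** (i) If $S=\mathbb R^m_+$ and $F$ is single-valued with continuous semistrictly quasiconvex components, then Definition 2.4 can be checked component by component. This includes linear fractional criteria.

(ii) Let $S=\{(z,t)\in\mathbb R^k\times\mathbb R:t\ge\log(1+\|z\|_2)\}$ and $u=(0,1)$. This set satisfies (2.1). It is not convex, not a cone, and not contained in $S^\infty$. Let $F(x)=\{(Bx,f(x))\}$, where $B$ is a matrix and $f-\frac12\|B\cdot\|_2^2$ is continuous and convex. Then
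$$D_T(F(y),F(x))=f(x)-f(y)-\log(1+\|Bx-By\|_2).$$
This is concave in $y$, since $\log(1+s)+s^2/2$ is convex and increasing for $s\ge0$. So $F$ is semistrictly level convex.

A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior.

**Definition 2.7.** Let $K_n,K$ be convex bodies, and let $F_n,F$ be objectives on them as above. We write $(F_n,K_n)\to(F,K)$ if $K_n\to K$ in the Painlevé–Kuratowski sense and $\varrho(F_n(x_n),F(x))\to0$ whenever $x_n\in K_n$ and $x_n\to x$.

The second condition is automatic when all the objectives are restrictions of one H-$S^\infty$-continuous mapping. The first implies that $K_n\to K$ in the Hausdorff distance $d_H$, and that each compact subset of $\operatorname{int}K$ eventually lies in $K_n$ [26, Chapter 4]. Objects attached to the $n$th problem carry the index $n$. By Lemma 2.2(iii) and compactness,
$$g_n(x_n)\to g(x)\quad\text{whenever } x_n\in K_n,\ x_n\to x. \tag{2.2}$$

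For a convex body $M$, let $|M|$ be its volume, $c(M)$ its centroid, and $\|\cdot\|_M$ the norm with unit ball $M-M$. Grünbaum's inequality [8] states that a closed half-space containing $c(M)$ contains at least the fraction $1/e$ of the volume of $M$.

**Lemma 2.8.** *Let $L,L'\subseteq M$ be convex bodies in $\mathbb R^d$.*

(i) *$\|v\|_M\le\|v\|_L\le d\,\dfrac{|M|}{|L|}\,\|v\|_M$ for all $v$.*

(ii) *If $|L|,|L'|\ge\frac{11}{12}|M|$, then $c(L')+\frac1{4d}(M-M)\subseteq\operatorname{int}L$.*

(iii) *If $|L\cap L'|>0$, then $\|c(L)-c(L')\|_M\le\dfrac{|L\setminus L'|}{|L|}+\dfrac{|L'\setminus L|}{|L'|}$.*

*Proof.* Let $w$ be the width of $M$ in a given direction. Over any section orthogonal to that direction, $M$ contains two opposite cones whose heights add up to $w$. So the section has area at most $d|M|/w$. Hence an orthogonal slab of thickness $\theta w$ meets $M$ in volume at most $d\theta|M|$. Widths are the support functions of difference bodies, so (i) follows by taking the thinnest such slab containing $L$.

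(ii) Suppose that a point $z$ of the left side is not in $\operatorname{int}L$. Some half-space with $z$ on its boundary misses $\operatorname{int}L$, so it meets $M$ in volume at most $|M|/12$. By the slab estimate, its translate through $c(L')$ meets $M$ in volume at most $|M|/12+|M|/4=|M|/3$. This contradicts Grünbaum's inequality for $L'$, because $11/(12e)>1/3$.

(iii) The vector $c(L)-c(L\cap L')$ equals $|L\setminus L'|/|L|$ times a difference of two points of $M$. Interchange $L$ and $L'$ and use the triangle inequality. □

## 3. Level sets and the centroid flow

In this section $K\subseteq\mathbb R^d$ is a convex body and $F$ is semistrictly level convex. Put
$$L(x)=\{y\in K:y\preceq x\},\qquad \Omega=\{x\in K:y\prec x\text{ for some }y\in K\}.$$
The set $\Omega$ is open in $K$. By transitivity, $y\preceq x$ implies $L(y)\subseteq L(x)$.

**Lemma 3.1.** *Let $x\in\Omega$.*

(i) *$L(x)$ is a convex body, and $\operatorname{int}L(x)=\{y\in\operatorname{int}K:y\prec x\}$. In particular, $x\notin\operatorname{int}L(x)$.*

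(ii) *The functions $V(x)=|L(x)|$ and $c(x)=c(L(x))$ are continuous on $\Omega$. More generally, let $(F_n,K_n)\to(F,K)$ with $F_n$ semistrictly level convex, and let $K_n\ni x_n\to x$. Then $x_n\in\Omega_n$ for large $n$, $V_n(x_n)\to V(x)$ and $c_n(x_n)\to c(x)$.*

*Proof.* The set $\{y:y\prec x\}$ is nonempty and open in $K$. By Definition 2.4 it is convex and dense in the closed set $L(x)$. This proves (i). A point of $\operatorname{int}L(x)$ is eventually feasible and strictly below $x_n$ in the $n$th problem. A point outside $L(x)$ is eventually outside $L_n(x_n)$. Since $\partial L(x)$ has measure zero, dominated convergence gives (ii). □

An *orbit* is a $C^1$ curve in $\Omega$ satisfying
$$\dot x=c(x)-x. \tag{3.1}$$
Its speed is at most $1$ in $\|\cdot\|_K$. By variation of constants, for $h>0$,
$$x(t+h)=e^{-h}x(t)+(1-e^{-h})\bar c,\qquad \bar c\in\operatorname{conv}\{c(x(s)):t\le s\le t+h\}. \tag{3.2}$$

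**Lemma 3.2.** *Orbits exist locally in forward time from every point of $\Omega$, and in backward time from every point of $\Omega\cap\operatorname{int}K$. Along an orbit, $t<t'$ implies $x(t')\in\operatorname{int}K$ and $x(t')\prec x(t)$.*

*Proof.* Apply Peano's theorem to the field $c(\pi(x))-x$, where $\pi$ is the Euclidean projection onto $K$. Centroids lie in $\operatorname{int}K$, so the variation of constants formula shows that a solution starting in $K$ lies in $\operatorname{int}K$ at later times. This proves the assertions on existence and on $\operatorname{int}K$.

For fixed $t$ and small $h$, the point $\bar c$ in (3.2) lies in $\operatorname{int}L(x(t))$. Hence $x(t+h)\prec x(t)$. Since $\preceq$ is closed and transitive, it follows that $x(t')\preceq x(t)$ for all $t'\ge t$. Finally, $x(t')\preceq x(t+h)\prec x(t)$ for $t'>t$ and small $h$. □

For a convex body $M$, let
$$\Omega_M=\{x\in\Omega:L(x)\subseteq\operatorname{int}M,\ V(x)>\tfrac{11}{12}|M|\}.$$
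These sets cover $\Omega$. They are open in $K$, because $L$ has closed graph and $V$ is continuous. The next lemma is the key estimate.

**Lemma 3.3.** (i) *An orbit contained in $\Omega_M$ has duration at most $\log(4d)$.*

(ii) *For each compact $Z\subseteq\Omega_M$ there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, let $x,x'\colon[t_0,t_1+\eta]\to Z$ be orbits, and suppose that*
$$a(t):=4d\,\|x(t)-x'(t)\|_M\le\eta\quad\text{on }[t_0,t_1].$$
*Then*
$$x'(t+h)\preceq x(t)\quad\text{and}\quad x(t+h)\preceq x'(t)\qquad(t_0\le t\le t_1,\ a(t)\le h\le\eta), \tag{3.3}$$
$$\max_{[t_0,t_1]}a\le2^{9d}\min_{[t_0,t_1]}a. \tag{3.4}$$

*Proof.* By Lemma 2.8(ii) and convexity,
$$\bar c+\tfrac1{4d}(M-M)\subseteq\operatorname{int}L(z)\quad\text{for all }z\in\Omega_M,\ \bar c\in\operatorname{conv}\{c(z'):z'\in\Omega_M\}. \tag{3.5}$$

(i) By (3.2), $x(t+h)\in\bar c+e^{-h}(M-M)$. Since $x(t+h)\notin\operatorname{int}L(x(t+h))$, (3.5) forces $e^{-h}>1/(4d)$.

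(ii) By uniform continuity, choose $\eta_0$ such that
$$\eta_0+8d\,|\log V(z)-\log V(z')|\le\tfrac14\quad\text{for }z,z'\in Z,\ \|z-z'\|_K\le\eta_0 .$$
Relation (3.3) is trivial when $h=0$. For $h>0$, (3.2) gives
$$x'(t+h)=e^{-h}x(t)+(1-e^{-h})\Big(\bar c+\frac{x'(t)-x(t)}{e^h-1}\Big).$$
Since $a(t)\le h\le e^h-1$, the bracket lies in $L(x(t))$ by (3.5). This set is convex and contains $x(t)$, so $x'(t+h)\preceq x(t)$. Symmetry gives the other relation.

Consider the continuous increasing function
$$\omega(t)=t-4d\log V(x(t))-4d\log V(x'(t)).$$
By (3.3) and transitivity, both $L(x(t+h))$ and $L(x'(t+h))$ lie in $L(x(t))\cap L(x'(t))$. Lemma 2.8(iii) and the inequality $1-s\le\log(1/s)$ give
$$\|c(x(t))-c(x'(t))\|_M\le\log\frac{V(x(t))}{V(x(t+h))}+\log\frac{V(x'(t))}{V(x'(t+h))}.$$
Together with (3.1), this yields
$$4d\,\|\dot x(t)-\dot x'(t)\|_M\le\omega(t+h)-\omega(t)\qquad(a(t)\le h\le\eta). \tag{3.6}$$

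Let $[\alpha,\beta]\subseteq[t_0,t_1]$ satisfy $\omega(\beta)-\omega(\alpha)\le\frac14$, and take $h=\max_{[\alpha,\beta]}a$. The choice of $\eta_0$ gives $\omega(\beta+h)-\omega(\beta)\le\frac14$. Integrating (3.6),
$$h-\min_{[\alpha,\beta]}a\le\int_\beta^{\beta+h}\omega-\int_\alpha^{\alpha+h}\omega\le h\big(\omega(\beta+h)-\omega(\alpha)\big)\le\frac h2 .$$
So $\max a\le2\min a$ on $[\alpha,\beta]$. By (i),
$$\omega(t_1)-\omega(t_0)\le\log(4d)+8d\log\tfrac{12}{11}<\tfrac94d .$$
Hence $[t_0,t_1]$ is a union of at most $9d$ consecutive intervals of this kind, which proves (3.4). □

**Theorem 3.4.** *Two orbits that agree at one time agree on their common domain. Denote by $\varphi_t(p)$ the orbit with $\varphi_0(p)=p$. Suppose that $\varphi_t(p_0)$ exists on $[0,b]$ and that $V(\varphi_b(p_0))\ge\kappa|K|$, where $\kappa>0$. Let $\Lambda\ge(2/\kappa)^{140d}$. Then $b\le\Lambda$, and for all $p,q\in K$ sufficiently close to $p_0$ and all $t\in[0,b]$,*
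$$\Lambda^{-1}\|p-q\|_K\le\|\varphi_t(p)-\varphi_t(q)\|_K\le\Lambda\|p-q\|_K, \tag{3.7}$$
$$\varphi_{t+\Lambda\|p-q\|_K}(q)\preceq\varphi_t(p). \tag{3.8}$$

*Proof.* Suppose that two orbits agree at some time, and prolong them forward if necessary. Near that time they lie in a compact subset of some $\Omega_M$, and (3.4) applies with $\min a=0$. Thus the set of times at which they agree is open as well as closed. This proves uniqueness. For a continuous field, uniqueness implies continuous dependence on the initial point [14, Chapter II, Theorem 3.2].

Divide $[0,b]$ into $m\le1+20\log(1/\kappa)$ consecutive intervals $J_j$, on each of which $V(\varphi_t(p_0))$ falls by a factor of at most $e^{1/20}<12/11$. Let $M_j$ be a slight enlargement of the level set at the beginning of $J_j$. Then $\varphi_t(p_0)\in\Omega_{M_j}$ for $t\in J_j$. By Lemma 3.3(i), $b\le m\log(4d)$.

Choose a compact neighbourhood of this arc in $\Omega_{M_j}$, and then a small $\eta$. By continuous dependence, Lemma 3.3(ii) applies on every $J_j$ to the orbits of all $p,q$ close enough to $p_0$.

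Apply Lemma 2.8(i) to the level sets along the orbit of $p_0$. The norms of $M_j$ and $M_{j+1}$ differ by a factor of at most $2d\le2^d$, and
$$\frac1{2d}\|v\|_K\le\|v\|_{M_j}\le\frac d\kappa\|v\|_K .$$
Multiplying the estimates (3.4), we obtain (3.7) with the constant
$$4d^2\kappa^{-1}2^{10dm}\le2^{12d}\kappa^{-140d}\le\Lambda .$$
This constant also exceeds $m\log(4d)$. The same computation gives $a(t)\le\Lambda\|p-q\|_K$ on each $J_j$. So (3.8) follows from (3.3) as soon as $\Lambda\|p-q\|_K\le\eta$. □

## 4. Shape and stability of approximate solution sets

Let $K$ be a convex body and $\varepsilon>0$. We call $r\in(0,\frac12]$ *admissible* if
$$x,x'\in K,\quad\|x-x'\|_K\le r\quad\Longrightarrow\quad\varrho(F(x),F(x'))\le\varepsilon/4 .$$
By uniform continuity, every sufficiently small $r$ is admissible.

**Theorem 4.1.** *Let $K\subseteq\mathbb R^d$ be a convex body with centroid $o$, let $F$ be semistrictly level convex, let $\varepsilon>0$, and let $r$ be admissible. There is a homeomorphism $H$ of $\mathbb R^d$ such that*

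(i) *$H(K)=W(\varepsilon,K)$;*

(ii) *$H$ is the identity on $W(\varepsilon/2,K)$ and outside $o+(1+r)(K-o)$;*

(iii) *$H$ and $H^{-1}$ are $r^{-Cd^2}$-Lipschitz for $\|\cdot\|_K$, where $C$ is an absolute constant.*

*Moreover, $\operatorname{int}W(\varepsilon,K)\subseteq E(\varepsilon,K)\subseteq W(\varepsilon,K)$.*

*Proof.* Write $\|\cdot\|=\|\cdot\|_K$, and put $\kappa=r^d$ and $\Lambda=r^{-280d^2}$. Then $\Lambda\ge(2/\kappa)^{140d}$.

*Step 1: hitting times.* Let $g(x)>\varepsilon/4$, and let $y$ attain the maximum defining $g(x)$. By admissibility and Lemma 2.2, every $y'\in y+r(K-y)$ satisfies $y'\prec x$. Hence
$$g(x)>\varepsilon/4\quad\Longrightarrow\quad x\in\Omega\ \text{ and }\ V(x)\ge\kappa|K|. \tag{4.1}$$
By Theorem 3.4, no orbit stays in the compact set $\{g\ge\varepsilon\}$ for longer than $\Lambda$. By Lemmas 2.3 and 3.2, $g$ strictly decreases along orbits.

Put $\Sigma=\{p\in\partial K:g(p)\ge\varepsilon\}$. For $p\in\Sigma$ there is therefore a unique $\tau(p)\in[0,\Lambda]$ with $g(\varphi_{\tau(p)}(p))=\varepsilon$. The function $\tau$ is continuous, by continuous dependence and strict decrease. Since the speed is at most $1$, the orbit continues until time $\tau(p)+r$, with $g\ge3\varepsilon/4$.

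A backward orbit from a point of $\{g\ge\varepsilon\}$ stays in that set, and it can be prolonged while it is in $\operatorname{int}K$. So it reaches $\partial K$ in finite time. Thus
$$\{g\ge\varepsilon\}=\{\varphi_s(p):p\in\Sigma,\ 0\le s\le\tau(p)\}. \tag{4.2}$$
Backward orbits also show that no point with $g=\varepsilon$ is interior to $W(\varepsilon,K)$. This proves the last assertion of the theorem.

*Step 2: the homeomorphism.* On the compact set
$$\mathcal B=\{(p,s):p\in\Sigma,\ -r\le s\le\tau(p)+r\}$$
define the continuous map
$$\Gamma(p,s)=\begin{cases}o+(1-s)(p-o),&s\le0,\\ \varphi_s(p),&s\ge0.\end{cases}$$
The point $\Gamma(p,s)$ lies outside $K$, on $\partial K$ or in $\operatorname{int}K$ according as $s<0$, $s=0$ or $s>0$. If $\varphi_s(p)=\varphi_{s'}(p')$ with $0<s\le s'$, uniqueness gives $p=\varphi_{s'-s}(p')$. As $p\in\partial K$, this forces $s=s'$ and $p=p'$. Hence $\Gamma$ is a homeomorphism onto $N=\Gamma(\mathcal B)$.

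For $0\le\tau\le\Lambda$ and $-r\le s\le\tau+r$, put
$$\theta(\tau,s)=\begin{cases}\tau+s(\tau+r)/r,&s\le0,\\ \tau+sr/(\tau+r),&s\ge0.\end{cases}$$
The map $\theta(\tau,\cdot)$ is an increasing homeomorphism of $[-r,\tau+r]$ sending $0$ to $\tau$, and $\theta(0,\cdot)$ is the identity. Let $\Theta(p,s)=(p,\theta(\tau(p),s))$. Define
$$H=\Gamma\circ\Theta\circ\Gamma^{-1}\ \text{ on }N,\qquad H=\mathrm{id}\ \text{ off }N .$$

Let $\mathcal B^\circ$ be the part of $\mathcal B$ where $g(p)>\varepsilon$ and $-r<s<\tau(p)+r$. It is open in $\partial K\times\mathbb R$, so $N^\circ=\Gamma(\mathcal B^\circ)$ is open by invariance of domain. The map $H$ restricts to a homeomorphism of $N$ and is the identity off $N^\circ$. It is therefore a homeomorphism of $\mathbb R^d$.

By (4.2), $K$ and $W(\varepsilon,K)$ coincide off $N$. Within $N$ they are given by $s\ge0$ and by $s\ge\tau(p)$, respectively. This proves (i). Part (ii) holds because $N\subseteq o+(1+r)(K-o)$ and $g\ge3\varepsilon/4$ on $N\cap K$.

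*Step 3: distortion of $\Gamma$.* Give $\mathcal B$ the distance $\|p-p'\|+|s-s'|$. Let $(p,s)$ and $(p',s')$, with $s\le s'$, be sufficiently close to a given point of $\mathcal B^\circ$. Put $\Delta=\|\Gamma(p,s)-\Gamma(p',s')\|$. By (3.7) and the speed bound,
$$\Delta\le\Lambda\|p-p'\|+(s'-s).$$

For the reverse estimate, consider the convex function $\mu(x)=\inf\{\lambda>0:x-o\in\lambda(K-o)\}$. It is $4d$-Lipschitz, by Lemma 2.8(ii) with all three bodies equal to $K$. If $V(x)\ge\kappa|K|$, parts (i) and (ii) of that lemma give
$$c(x)+\gamma(K-K)\subseteq L(x)\subseteq K,\qquad\gamma=\kappa/(4d^2).$$
Hence $\mu(c(x))\le1-\gamma$. By (3.2), $\mu(\Gamma(p',h))\le1-\gamma h/2$ for small $h\ge0$. For $h\le0$ we have $\mu(\Gamma(\cdot,h))=1-h$.

If $s\le0$, it follows that
$$\gamma(s'-s)/2\le\mu(\Gamma(p,s))-\mu(\Gamma(p',s'))\le4d\Delta .$$
Also $\|p-p'\|\le\|\Gamma(p,s)-\Gamma(p',s)\|\le\Delta+(s'-s)$. Therefore
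$$\|p-p'\|+(s'-s)\le(1+16d/\gamma)\Delta\le\Lambda\Delta .$$
If $s>0$, then (3.7) gives $\|p-\varphi_{s'-s}(p')\|\le\Lambda\Delta$. Applying the previous case to $(p,0)$ and $(p',s'-s)$, we get $\|p-p'\|+(s'-s)\le\Lambda^2\Delta$.

So $\Gamma$ is locally $\Lambda$-Lipschitz on $\mathcal B^\circ$, and $\Gamma^{-1}$ is locally $\Lambda^2$-Lipschitz on $N^\circ$.

*Step 4: distortion of $H$.* Apply (3.8) with $t=\tau(p)$ and $q=p'$. By Lemma 2.3 we obtain $\tau(p')\le\tau(p)+\Lambda\|p-p'\|$. By symmetry, $\tau$ is locally $\Lambda$-Lipschitz. On the two pieces of its domain, $\theta$ satisfies
$$0\le\partial_\tau\theta\le1,\qquad\frac r{\Lambda+1}\le\partial_s\theta\le\frac{\Lambda+1}r .$$
Hence $\Theta^{\pm1}$ are locally $\Lambda^3$-Lipschitz, and $H^{\pm1}$ are locally $\Lambda^6$-Lipschitz on $N^\circ$.

The continuous maps $H^{\pm1}-\mathrm{id}$ vanish off $N^\circ$. If a segment is not contained in $N^\circ$, split it at its first and last points outside $N^\circ$. This shows that these maps are $(\Lambda^6+1)$-Lipschitz on $\mathbb R^d$. So $H^{\pm1}$ are $\Lambda^7$-Lipschitz, and (iii) holds with $C=1960$. □

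A convex body is the image of the closed Euclidean unit ball $\mathbb B$ under a radial bi-Lipschitz map. We therefore obtain the following.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, $W(\varepsilon,K)$ is a bi-Lipschitz closed $d$-ball. The set $E(\varepsilon,K)$ consists of its interior and part of its boundary sphere, and so is contractible. If $\varrho(F(x),F(x'))\le\ell\|x-x'\|_K$ on $K$ and $\varepsilon\le2\ell$, the choice $r=\varepsilon/(4\ell)$ makes $H$ and $H^{-1}$ Lipschitz with constant $(4\ell/\varepsilon)^{Cd^2}$.*

The next example shows that a power of $1/\varepsilon$ is unavoidable and that $\varepsilon$ must be positive.

**Example 4.3.** (i) Let $K=[-1,1]^d$, $S=\mathbb R_+$, $u=1$ and $F(x)=\{|x_1|\}$. For $\varepsilon<1$ we have $W(\varepsilon,K)=[-\varepsilon,\varepsilon]\times[-1,1]^{d-1}$. Let $H$ be any homeomorphism of $\mathbb R^d$ with $H(K)=W(\varepsilon,K)$. Then $H(0)$ is within $\varepsilon$ of $H(\partial K)$ in the maximum norm, so $H^{-1}$ has Lipschitz constant at least $1/\varepsilon$.

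(ii) Let $K=[0,1]^3$, $S=\mathbb R^3_+$ and $F=\{(f_1,f_2,f_3)\}$, where $f_i(x)=2\sum_{j\ne i}x_j-x_i$. If two coordinates of $x$ are positive, lowering both equally improves every $f_i$. The edge $x_2=x_3=0$ minimizes $2f_1+f_2=3x_2+6x_3$. By symmetry, $W(0,K)$ is the union of the three edges at the origin, which is not a manifold.

We turn to stability. The construction of $H$ involves no choice other than $r$.

**Theorem 4.4.** *Let $(F_n,K_n)\to(F,K)$, where $K_n,K$ are convex bodies and all objectives are semistrictly level convex. Let $\varepsilon_n\to\varepsilon>0$. Then some $r$ is admissible for the limit problem and for all large $n$. For any admissible radii $r_n$ converging to an admissible $r$, the homeomorphisms constructed above satisfy $H_n\to H$ uniformly on $\mathbb R^d$. In particular, $W_n(\varepsilon_n,K_n)$ and $E_n(\varepsilon_n,K_n)$ converge to $W(\varepsilon,K)$ in the Hausdorff and Painlevé–Kuratowski senses.*

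*Proof.* If there were no common radius, then along a subsequence there would be $x_n,x_n'\in K_n$ with a common limit and $\varrho(F_n(x_n),F_n(x_n'))>\varepsilon_n/4$. This contradicts Definition 2.7.

Let $p_n\in\Sigma_n$ and $p_n\to p$. Then $p\in\Sigma$ by (2.2). We claim that
$$\tau_n(p_n)\to\tau(p),\qquad\Gamma_n(p_n,s_n)\to\Gamma(p,s)\quad\text{whenever }(p_n,s_n)\in\mathcal B_n,\ s_n\to s. \tag{4.3}$$
The times $\tau_n(p_n)$ are bounded and the orbits are uniformly Lipschitz. Stop the $n$th orbit at time $\tau_n(p_n)+r_n$. Every subsequence has a further subsequence along which $\tau_n(p_n)\to\tau^*$ and the stopped orbits converge uniformly to a curve $x$.

By (2.2), $g\ge3\varepsilon/4$ on this curve, and $g(x(\tau^*))=\varepsilon$. By Lemma 3.1(ii) and dominated convergence, $x$ satisfies (3.1) on $[0,\tau^*+r]$. Uniqueness gives $x(t)=\varphi_t(p)$ and $\tau^*=\tau(p)$. Since also $c(K_n)\to c(K)$, (4.3) follows.

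The maps $H_n$ are uniformly Lipschitz and equal the identity outside a common compact set. It therefore suffices to prove pointwise convergence.

Let $z=\Gamma(p,s)\in N^\circ$, and choose $p_n\in\partial K_n$ with $p_n\to p$. For large $n$ we have $(p_n,s)\in\mathcal B_n$. By (4.3), the points $z_n=\Gamma_n(p_n,s)$ satisfy $z_n\to z$ and $H_n(z_n)\to H(z)$. Hence $H_n(z)\to H(z)$.

Let $z\notin N^\circ$, so that $H(z)=z$. Whenever $H_n(z)\neq z$, we can write $z=\Gamma_n(p_n,s_n)$. Along any subsequence on which $(p_n,s_n)$ converges to some $(p,s)$, (4.3) gives $z=\Gamma(p,s)$ and $H_n(z)\to\Gamma(\Theta(p,s))=H(z)$. So again $H_n(z)\to H(z)$.

Finally, $W_n(\varepsilon_n,K_n)=H_n(K_n)\to H(K)$, and $E_n(\varepsilon_n,K_n)$ is dense in $W_n(\varepsilon_n,K_n)$. □

**Corollary 4.5.** *Let $(F_\lambda,K_\lambda,\varepsilon_\lambda)$ be problems as in Theorem 4.1, indexed by a metric space $P$. Suppose that $\lambda_n\to\lambda$ implies $(F_{\lambda_n},K_{\lambda_n})\to(F_\lambda,K_\lambda)$ and $\varepsilon_{\lambda_n}\to\varepsilon_\lambda$. Then there is a continuous map $\Phi\colon P\times\mathbb B\to\mathbb R^d$ such that each $\Phi(\lambda,\cdot)$ is a bi-Lipschitz homeomorphism onto $W_\lambda(\varepsilon_\lambda,K_\lambda)$.*

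*Proof.* By the first assertion of Theorem 4.4, each parameter has a neighbourhood with a common admissible radius. Smaller radii remain admissible, so a partition of unity gives a continuous admissible radius $r(\lambda)$. Compose $H_\lambda$ with the radial map of $\mathbb B$ onto $K_\lambda$ centred at $c(K_\lambda)$, and apply Theorem 4.4. □

A homeomorphism between two compact sets must move some point by at least their Hausdorff distance. We show that this lower bound is attained up to a constant factor. The proof uses a standard collar construction (compare [1]), after finding one transversal field for all nearby problems.

**Theorem 4.6.** *Under the assumptions of Theorem 4.4, put $A=W(\varepsilon,K)$ and $A_n=W_n(\varepsilon_n,K_n)$. There is a constant $C_*$, independent of $n$, such that for all large $n$ some homeomorphism $\Psi_n$ of $\mathbb R^d$, isotopic to the identity, satisfies*
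$$\Psi_n(A)=A_n,\qquad\sup_x\|\Psi_n(x)-x\|_2\le C_*\,d_H(A_n,A).$$

*Proof.* Distances in this proof are Euclidean. For $z\in\partial A$, let $U(z)=\operatorname{int}L(z)$ if $g(z)=\varepsilon$, and $U(z)=\operatorname{int}K$ otherwise. These sets are nonempty and convex. By Lemma 3.1(i), each point of $U(z)$ belongs to $U(z')$ for all $z'\in\partial A$ near $z$. A partition of unity gives a smooth compactly supported map $y\colon\mathbb R^d\to\mathbb R^d$ with $y(z)\in U(z)$ on $\partial A$. Let $\psi_t$ be the flow of $y(x)-x$.

We claim that there are $\eta>0$ and $n_0$ such that, for $B=A$ and for $B=A_n$ with $n\ge n_0$,
$$x\in B,\quad\operatorname{dist}(x,\partial A)\le\eta,\quad0\le t\le\eta\quad\Longrightarrow\quad\psi_t(x)+\eta t\,\mathbb B\subseteq B. \tag{4.4}$$
Suppose not. Then there are problems converging to the limit problem, with solution sets $B_k$, and there are $x_k\in B_k$, $t_k\downarrow0$ and $y_k$ with
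$$x_k\to z\in\partial A,\qquad y_k\to y(z),\qquad w_k:=x_k+t_k(y_k-x_k)\notin B_k .$$
For large $k$, the points $y_k$ and $w_k$ are feasible for the $k$th problem. If $g(z)<\varepsilon$, then (2.2) gives $w_k\in B_k$ eventually. If $g(z)=\varepsilon$, then eventually $y_k\prec x_k$ in the $k$th problem. Hence $w_k\prec x_k$, and again $w_k\in B_k$. This contradiction proves (4.4).

Choose $\eta_1\in(0,\eta/2]$ such that the arcs $\psi_t(z)$, with $z\in\partial A$ and $|t|\le\eta_1$, stay within $\eta/2$ of $\partial A$. By (4.4), once such an arc meets $B$, it lies in $\operatorname{int}B$ afterwards. In particular, $\psi_t(z)\in A$ exactly when $t\ge0$. Also by (4.4), the map $(z,t)\mapsto\psi_t(z)$ is injective on $\partial A\times[-\eta_1,\eta_1]$. Since $\partial A$ is a sphere, its image $G$ is a neighbourhood of $\partial A$.

For large $n$, the sets $A_n$ and $A$ agree off $G$. One inclusion follows from $\delta_n:=d_H(A_n,A)\to0$. The other follows from (2.2), because $A\setminus G$ is relatively compact in $\operatorname{int}A\subseteq\operatorname{int}K\cap\{g<\varepsilon\}$.

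Put $h=2\delta_n/\eta$. For large $n$ we have $h<\eta_1$, and $\psi_h$ is $2$-Lipschitz. Applying (4.4) to a point of $A_n$ within $\delta_n$ of $z\in\partial A$, we get $\psi_h(z)\in A_n$. In the same way, $\psi_t(z)\in A_n$ with $-\eta_1\le t<-h$ would give $\psi_{t+h}(z)\in A$, which is false.

Thus the arc through $z$ meets $A_n$ exactly for $t\ge\sigma_n(z)$, where $|\sigma_n(z)|\le h$. The function $\sigma_n$ is continuous, since its graph is the closed set $\{(z,t):\psi_t(z)\in\partial A_n\}$. On each arc, reparametrize time by the piecewise affine map that fixes $\pm\eta_1$ and sends $0$ to $\sigma_n(z)$. Extend by the identity off $G$. The resulting homeomorphism $\Psi_n$ maps $A$ onto $A_n$ and moves points by at most $h\max_G\|y(x)-x\|_2$. Scaling $\sigma_n$ to zero gives the isotopy. □

*Remark* 4.7. By Proposition 2.5(i), the limit problem in [24, Theorem 4.9] is semistrictly level convex. Hence its approximate solution sets are balls in the affine hull of $K$. That theorem allows nonconvex $K_n$ and gives the lower Painlevé–Kuratowski inclusion for decreasing tolerances. Theorems 4.4 and 4.6 need no monotonicity of the tolerances, allow the objective to vary, and allow ordering sets that are not cones. They do assume convexity of the perturbed problems. Some such assumption is necessary, since finite sets $K_n$ have finite solution sets.

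For a general $S$, convexity with respect to the recession cone cannot replace Definition 2.4.

**Example 4.8.** Let $S=\{(z,t)\in\mathbb R^2:t\ge\operatorname{dist}(z,\mathbb Z)\}$ and $u=(0,1)$. Then (2.1) holds. Take $K=[0,2]$ and the linear objective $F(x)=\{(x,x/2)\}$. We have
$$g(x)=\max_{0\le y\le2}\Big(\frac{x-y}2-\operatorname{dist}(x-y,\mathbb Z)\Big).$$
This is less than $\frac12$ on $[0,1)$, equal to $\frac12$ on $[1,\frac53]$, and larger on $(\frac53,2]$. So $W(\frac12,K)=[0,\frac53]$, whereas $W(\varepsilon,K)\subseteq[0,1)$ for $0<\varepsilon<\frac12$. The conclusion of Theorem 4.4 fails.

Finally, the topological part of Theorem 4.1 holds in any dimension. We use three classical results.

- An infinite-dimensional compact convex subset of a normed space is homeomorphic to the Hilbert cube (Keller's theorem, see [3]).
- A compact metric space is an absolute neighbourhood retract (ANR) if its identity map is homotopic, by arbitrarily small homotopies, to maps that factor through ANRs [13].
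- A compact contractible ANR is homeomorphic to the Hilbert cube if any two maps of a finite-dimensional cube into it can be approximated by maps with disjoint images [27].

**Theorem 4.9.** *Let $K$ be a nonempty compact convex subset of a normed space, let $F$ be semistrictly level convex, and let $\varepsilon>0$. Then $W(\varepsilon,K)$ is homeomorphic to $K$.*

*Proof.* The case of a single point is trivial. If $K$ has positive finite dimension, apply Theorem 4.1 in its affine hull. Otherwise $K$ is a Hilbert cube. Put $A=W(\varepsilon,K)$ and $O=\{g<\varepsilon\}$.

On $\{g>0\}$, the sets $\{y:y\prec x\}$ are nonempty and convex. Since $\prec$ is open, a partition of unity gives a continuous selection $y(x)\prec x$. For $t\in[0,1]$ define
$$h_t(x)=x+t\min\{1,g(x)\}\,(y(x)-x)\ \text{ if }g(x)>0,\qquad h_t(x)=x\ \text{ otherwise}.$$
This is a homotopy of $K$ with $g\circ h_t\le g$, and the inequality is strict where $t>0$ and $g>0$. Hence $h_t(A)\subseteq O\subseteq A$ for $t>0$. The set $O$ is open in a Hilbert cube, so it is an ANR. Therefore $A$ is an ANR.

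By compactness, $h_1$ lowers $g$ by at least a fixed positive amount on $\{g\ge\varepsilon\}$. So some iterate of $h_1$ maps $K$ into $A$. The restriction of this iterate to $A$ is homotopic in $A$ to the identity and factors through the convex set $K$. Thus $A$ is nonempty and contractible.

Two maps of a cube into $A$ can be pushed into $O$ by $h_t$ with $t$ small. In an open subset of the Hilbert cube, their images can then be made disjoint by changing one distant coordinate. By [27], $A$ is a Hilbert cube. □

## 5. Conclusions

For semistrictly level convex problems on convex bodies, every weak minimal approximate solution set with positive tolerance is a bi-Lipschitz ball. For Lipschitz objectives its distortion is polynomial in $1/\varepsilon$. Under perturbations within this class, the ball moves by ambient homeomorphisms. This answers, for such problems, the questions of connectedness and Hausdorff continuity raised in [24]. We have not determined the optimal exponent of $1/\varepsilon$, which lies between $1$ and $Cd^2$. In particular, we do not know whether it can be taken independent of $d$.
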